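# Inertia and the Matrix–Vector Cost of Large Indefinite Linear Systems: a Sharp Bound for MINRES and Preconditioners for Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the number of negative eigenvalues affects the cost of solving symmetric linear systems by matrix–vector products, in exact arithmetic. Let $A$ have its spectrum in $(-\infty,-1]\cup[1,\kappa]$, with at most $k$ negative eigenvalues. Let $\varepsilon\le 1/2$ be the required relative residual, and $L=\operatorname{arcosh}(1/\varepsilon)$. We find the exact worst-case residual of MINRES on this class. The resulting number of steps is asymptotic to $\sqrt{\pi\kappa kL/2}$ when $L\ll k\ll\kappa L$. We then build preconditioners as a by-product of MINRES. They keep at most $2k$ vectors between systems, and solve $m$ successive systems $Ax=b_i$ with $O(k+\sqrt{\kappa mL(k+mL)})$ products. Finally, suppose that $A$ has order $n$ and norm at most $\kappa$, that right-hand sides may depend on earlier solutions, and that $n$, $\kappa$, $1/\varepsilon$ exceed an absolute constant. We prove that the optimal number of products, over all randomized algorithms, is
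$$\Theta\Big(\min\big\{n,\ \kappa mL,\ \sqrt{\kappa mL(k+mL)}\big\}\Big).$$

**Keywords:** Preconditioners, large indefinite linear systems, inertia, Krylov-subspace methods, matrix–vector complexity.

## 1 Introduction

We consider a symmetric indefinite matrix $A\in\mathbb R^{n\times n}$, accessible only through products with vectors, and the sequence of linear systems
$$Ax=b_i,\qquad i=1,\dots,m. \tag{1.1}$$
Each system must be solved to relative residual $\varepsilon\in(0,1/2]$ before the next right-hand side is given. We set $L=\operatorname{arcosh}(1/\varepsilon)$, which lies between $\log(1/\varepsilon)$ and $\log(2/\varepsilon)$.

Motivated by Newton's equations in nonconvex optimization, Fasano and Roma [7] proposed the AINV$\mathcal K$ preconditioners for such sequences. These are assembled from the indefinite tridiagonal matrix that a Krylov solver produces anyway, and they move several eigenvalues to $\pm1$. That analysis gives no bound on the number of iterations, so it leaves two questions open. How much does indefiniteness cost? How much of that cost can by-product information recover?

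For condition number $\kappa$, MINRES [16] takes $O(\sqrt\kappa L)$ steps on a definite system and $O(\kappa L)$ steps on an indefinite one. We show that the number $k$ of negative eigenvalues governs the transition. Scale $A$ so that its spectrum lies in $(-\infty,-1]\cup[1,\kappa]$. Our results, all in exact arithmetic, are the following.

- **One system.** We find the exact worst-case residual of MINRES (Theorem 3.2). In particular, wherever the negative eigenvalues lie in $(-\infty,-1]$, the residual norm after $t>k$ steps satisfies
$$r_t\le 2\exp\left(-\frac{t}{\sqrt{2\kappa+(\kappa+1)^2\tan^2\frac{\pi k}{2t}}}\right)\|b\|. \tag{1.2}$$
- **Sequences.** A preconditioner updated from the Lanczos vectors, with no additional products, solves (1.1) with $O(k+\sqrt{\kappa mL(k+mL)})$ products (Theorem 4.3). Once $mL\ge k$, the average cost per system is of the same order as in the definite case. The method needs the above scaling, that is, a lower bound on the moduli of the eigenvalues.
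- **Lower bounds in all dimensions.** Suppose also that $\|A\|\le\kappa$, that right-hand sides may depend on earlier solutions, and that $n,\kappa,1/\varepsilon$ exceed an absolute constant. Then the better of this method and reading all of $A$ is optimal among randomized algorithms, up to a constant factor (Theorem 6.1).
- **Sharp constants in high dimension.** For $n$ large enough, MINRES is optimal to within one product for a single system. For sequences with $mL\ll k\ll\kappa mL$, our method has the optimal leading term $\sqrt{\pi\kappa kmL/2}$ (Theorem 6.2).

The idea behind the preconditioner is that a slow solve must uncover many directions of negative curvature. Removing them lowers the number of negative eigenvalues, and only $k$ can be removed in total.

We now compare with the literature. Bounds for MINRES in terms of two given spectral intervals are classical [5, 8]. Treating the negative eigenvalues as outliers, in the manner of [2], gives $O(\sqrt\kappa(L+k\log\kappa))$ steps for $\kappa\ge2$. For $k=\sqrt\kappa$ and fixed $\varepsilon$, neither bound is below order $\kappa$, whereas (1.2) gives $\kappa^{3/4}$. Manguoglu and Mehrmann [14] exploit a small $k$ by first approximating the negative invariant subspace. The detection of one direction of negative curvature by a Krylov solver is studied in [13, 17]. Our projection step is that of recycled MINRES [21]; what we add is the rule selecting the vectors, and its analysis.

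Lower bounds for deterministic algorithms go back to Nemirovsky [15]. For randomized algorithms, Braverman et al. [3] treated definite systems up to logarithmic factors. Dereziński, Epperly and Meyer [6] proved the bounds $\Omega(\kappa L)$ and $\Omega(\sqrt\kappa L)$ in polynomially large dimension, and asked about smaller dimensions. Shamir [19] obtained them in dimension quadratic in the number of products. See also the recent work [4]. The bounds in [3, 6, 19] do not involve $k$. The two extreme cases of Theorem 6.1 recover them in dimension proportional to the number of products.

Section 2 collects preliminaries and Section 3 proves the convergence law. Section 4 defines and analyzes the preconditioners, and Section 5 relates them to AINV$\mathcal K$. Section 6 states the lower bounds, which are proved in the Appendix. Section 7 concludes.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The *index* of a quadratic form is the largest dimension of a subspace on which it is negative definite. We write $\mathcal K_t(A,b)=span\{b,\dots,A^{t-1}b\}$, which is $\{0\}$ for $t\le0$. The set of real polynomials $p$ with degree at most $t$ and $p(0)=1$ is $\mathcal P_t$.

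## 2 Preliminaries

Fix $\kappa>1$.

**Assumption 2.1 [Spectrum]** *The matrix $A$ is real symmetric, its spectrum lies in $(-\infty,-1]\cup[1,\kappa]$, and it has at most $k$ negative eigenvalues, counted with multiplicity.*

Let $\mathcal S_k$ be the class of these matrices, of any order. Let $\mathcal S_k^\circ$ be the subclass with $\|A\|\le\kappa$. After $t$ products, MINRES started from zero has residual norm
$$r_t(A,b)=\min_{p\in\mathcal P_t}\|p(A)b\|.$$
We study
$$\rho(t,k)=\sup\{r_t(A,b):A\in\mathcal S_k,\ \|b\|=1\},\qquad N(k)=\min\{t:\rho(t,k)\le\varepsilon\}.$$
Both are nondecreasing in $k$, and $\rho$ is nonincreasing in $t$. Two cases are classical [8, 10]. First,
$$\rho(t,0)=\frac1{\cosh(tg_0)},\qquad g_0=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\ge\frac2{\sqrt\kappa}. \tag{2.1}$$
Second, on $\mathcal S_k^\circ$ MINRES needs at most $\kappa L+2$ steps, whatever $k$ is.

Let $w$ be a positive weight function. For a set $X$ of $t+1$ nonzero reals, called *nodes*, let $l_x$, $x\in X$, be the Lagrange polynomials. Put
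$$\Gamma(X)=\sum_{x\in X}\frac{|l_x(0)|}{w(x)},\qquad q_X=\sum_{x\in X}\frac{\operatorname{sign}l_x(0)}{w(x)}\,l_x ,$$
so that $q_X(0)=\Gamma(X)$. Since $l_x(0)=\prod_{y\ne x}y/(y-x)$, its sign is $(-1)^j$, where $j$ is the number of nodes strictly between $0$ and $x$. Thus $wq_X$ takes the values $1,-1,1,\dots$ at the nodes, moving away from the origin on either side.

The next lemma is a weighted form of an argument of Greenbaum [10].

**Lemma 2.1** *a) Let $\Sigma$ be a finite set of nonzero reals and $\eta>0$. If $\Gamma(X)\ge1/\eta$ for all sets $X\subseteq\Sigma$ of $t+1$ nodes, then some $p\in\mathcal P_t$ satisfies $w|p|\le\eta$ on $\Sigma$.*

*b) Let $A=diag(X)$. There is a unit vector $u$ with nonzero entries such that $r_t(A,w(A)u)\ge1/\Gamma(X)$.*

**Proof:** For *a)*, if $\Sigma$ has at most $t$ points, take $p$ vanishing on it. Otherwise, each condition $w(x)|p(x)|\le\eta$ defines a convex subset of the $t$-dimensional affine space $\mathcal P_t$. Any $t+1$ of these conditions are met by the corresponding $q_X/\Gamma(X)$, so Helly's theorem applies.

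For *b)*, take $u_x^2=|l_x(0)|/(w(x)\Gamma(X))$. For $p\in\mathcal P_t$, the Cauchy–Schwarz inequality gives
$$1=\sum_x l_x(0)p(x)\le\Gamma(X)\sum_xu_x^2\,w(x)|p(x)|\le\Gamma(X)\,\|p(A)w(A)u\|.\qquad\square$$

### 2.1 The polynomials we use

For $a>1$ let $E_a=[-a,-1]\cup[1,\kappa]$ and $R(x)=(x+a)(x^2-1)(x-\kappa)$. Define $c\in(-1,1)$ and $g(a)$ by
$$\int_{-1}^1\frac{c-x}{\sqrt{R(x)}}\,dx=0,\qquad g(a)=\int_{-1}^0\frac{c-x}{\sqrt{R(x)}}\,dx. \tag{2.2}$$
We use the following classical facts [1, 8, 18].

*i)* The equilibrium measure of $E_a$ has density $|x-c|/(\pi\sqrt{-R(x)})$, and $g(a)$ is the value of its Green function at $0$. The mass $\omega(a)$ of $[-a,-1]$ is continuous in $a$, tends to $0$ as $a\downarrow1$, and satisfies $\omega(\kappa)=1/2$.

*ii)* On $E_a$ this measure dominates the equilibrium measure of $[-a,\kappa]$. The latter gives $[-a,x]$ the mass $\frac2\pi\arctan\sqrt{(a+x)/(\kappa-x)}$. Hence
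$$\frac{a-1}{\kappa+1}\le\tan^2\frac{\pi\omega(a)}2\le\frac{a+1}{\kappa-1}. \tag{2.3}$$

*iii)* If $\omega(a)=k/t$ for integers $1\le k<t$, then
$$P(z)=\cosh\left(t\int_{-1}^z\frac{c-x}{\sqrt{R(x)}}\,dx\right) \tag{2.4}$$
is a polynomial of degree $t$, with $|P|\le1$ on $E_a$ and $P(\pm1)=1$. It takes the values $\pm1$ alternately at $k+1$ points of $[-a,-1]$ and at $t-k+1$ points of $[1,\kappa]$, endpoints included.

By *i)* and (2.3), the equation $\omega(a)=k/t$ has a solution whenever $1\le k<t$. If $2k\le t$, it has one with $a\le\kappa$.

## 3 Inertia and the convergence of MINRES: basic properties

The polynomial (2.4) is unbounded to the left of $-a$. The following lemma shows that it nevertheless controls every spectrum with at most $k$ negative points. The proof uses an exchange step of Remez type (compare [5]) which preserves the number of negative nodes.

**Lemma 3.1 [Comparison]** *Let $0\le k<t$, and let $w>0$ on a set $\Omega\subseteq\mathbb R\setminus\{0\}$. Let $P$ have degree at most $t$, and let $y_k<\dots<y_0<0$ be points of $\Omega$. Suppose that*
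$$w(y_j)P(y_j)=(-1)^j\quad(0\le j\le k),\qquad w|P|\le1\ \text{ on }\Omega\cap[y_k,\infty).$$
*Then $\Gamma(X)\ge P(0)$ for every set $X\subseteq\Omega$ of $t+1$ nodes, at most $k$ of which are negative.*

**Proof:** Among the sets of $t+1$ nodes in $X\cup\{y_0,\dots,y_k\}$ with at most $k$ negative nodes, choose one minimizing $\Gamma$. It suffices to treat this set, which we again call $X$. Write $q=q_X$.

If $\min X\ge y_k$, then $P(0)=\sum_x l_x(0)P(x)\le\Gamma(X)$. So assume $\min X<y_k$.

We claim that $w(y_j)|q(y_j)|\le1$ for all $j$. Suppose this fails at $y=y_j$. Then $y\notin X$, and $y$ lies between consecutive nodes $x'<x''$. There are two cases.

- If $x''<0$, then $q(x')$ and $q(x'')$ have opposite signs. Let $x$ be the one of these nodes where $q$ has the sign of $q(y)$.
- If $x''>0$, then $q(x')$ and $q(x'')$ are positive, and $q$ has a zero in each of the other $t-1$ intervals between consecutive nodes. Hence $q(y)>0$, since otherwise $q$ would have $t+1$ zeros. Let $x=x'$.

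Replace $x$ by $y$, obtaining a set $X'$ with Lagrange polynomials $l'_z$. The moved node crosses neither the origin nor another node. So the number of negative nodes is unchanged, and $l'_z(0)$ has the sign of $q(z)$ for every $z\in X'$. Therefore
$$\Gamma(X)=q(0)=\sum_{z\in X'}|l'_z(0)|\,|q(z)|>\Gamma(X').$$
This contradicts minimality and proves the claim.

By the claim, $(-1)^j(P-q)(y_j)\ge0$. At the positive nodes $x_1<x_2<\cdots$, of which there are at least $t+1-k$, we have $(-1)^j(P-q)(x_j)\ge0$. Thus $P-q$ alternates weakly in sign at $t+2$ points. Its divided difference on these points is zero, and is a sum of terms of one sign. All the terms vanish, so $P=q$ and $\Gamma(X)=P(0)$. □

**Theorem 3.2 [Convergence Law]** *The worst-case residual of MINRES on $\mathcal S_k$ has the following properties.*

*a) If $t\le k$, then $\rho(t,k)=1$.*

*b) If $1\le k<t$ and $\omega(a)=k/t$, then*
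$$\rho(t,k)=\frac1{\cosh(t\,g(a))}.$$
*This value is attained by a matrix of order $t+1$, which can be taken in $\mathcal S_k^\circ$ if $2k\le t$.*

*c) In case b), with $\tau=\tan\frac{\pi k}{2t}$,*
$$(\kappa-1)^2\tau^2-2(\kappa+1)\ \le\ g(a)^{-2}\ \le\ (\kappa+1)^2\tau^2+2\kappa. \tag{3.1}$$
*Consequently (1.2) holds for all $0\le k<t$.*

**Proof:** Take $w=1$. For *a)*, the nodes $1,-s,-s^2,\dots,-s^t$ have $\Gamma\to1$ as $s\to\infty$. Apply Lemma 2.1 *b)*.

For *b)*, apply Lemma 3.1 to $\Omega=(-\infty,-1]\cup[1,\kappa]$, the polynomial (2.4), and its alternation points $-a=y_k<\dots<y_0=-1$. Together with Lemma 2.1 *a)*, this gives $\rho(t,k)\le1/P(0)$.

Conversely, let $X$ consist of $y_0,\dots,y_{k-1}$ and the $t-k+1$ positive alternation points. Then $q_X=P$ and $diag(X)\in\mathcal S_k$, so Lemma 2.1 *b)* gives equality. If $a\le\kappa$, this matrix lies in $\mathcal S_k^\circ$.

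For *c)*, let $h(x)=((a+x)(\kappa-x))^{-1/2}$ and
$$\alpha_\pm=\int_0^1\frac{h(\pm x)}{\sqrt{1-x^2}}\,dx,\qquad \beta_\pm=\int_0^1\frac{x\,h(\pm x)}{\sqrt{1-x^2}}\,dx.$$
By (2.2), $g(a)=\beta_-+c\alpha_-=\beta_+-c\alpha_+$. Whatever the sign of $c$, it follows that $g(a)$ lies between $\beta_-$ and $\beta_+$. Both are averages of values of $h$, so
$$g(a)^{-2}=(a+\xi)(\kappa-\xi)\qquad\text{for some }\xi\in[-1,1].$$
By (2.3), $(\kappa-1)\tau^2-1\le a\le(\kappa+1)\tau^2+1$. Since $(1+\xi)(\kappa-\xi)\le2\kappa$ and $(1-\xi)(\kappa-\xi)\le2(\kappa+1)$, we obtain (3.1). The case $k=0$ of (1.2) follows from (2.1). □

Thus, at step $t$, the worst matrix has its negative eigenvalues in an interval $[-a,-1]$ with $a\approx\kappa\tan^2(\pi k/2t)$. This interval shrinks as the iteration proceeds. For $k\ll t\ll k\sqrt\kappa$ the exponent $tg(a)$ is asymptotic to $2t^2/(\pi k\kappa)$, so even the worst-case convergence is superlinear in this range.

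### 3.1 Further consequences of the comparison lemma

**Corollary 3.3 [Iteration Count]** *For every $k\ge0$,*
$$\sqrt{\tfrac\pi2(\kappa-1)kL}-\sqrt{\kappa+1}\,L\ \le\ N(k)\ \le\ \sqrt{\tfrac\pi2(\kappa+1)kL}+\sqrt{2\kappa}\,L+k+1. \tag{3.2}$$
*In particular $N(k)\sim\sqrt{\pi\kappa kL/2}$ when $k/L\to\infty$ and $k/(\kappa L)\to0$.*

**Proof:** For $k=0$ use (2.1). Let $k\ge1$, and let $s$ be the sum of the first two terms of the upper bound.

The function $1/x-\cot x$ increases to $2/\pi$ on $(0,\pi/2]$. Hence $\tau\le\pi k/(2(t-k))$. If $t\ge k+s$, then (3.1) gives
$$\frac L{g(a)}\le\sqrt{2\kappa}\,L+\frac{\pi(\kappa+1)kL}{2s}\le s\le t,$$
so $\rho(t,k)\le\varepsilon$.

Conversely, let $t=N(k)$. Then $t>k$ and $t\ge L/g(a)$. From (3.1) and $\tau\ge\pi k/(2t)$ we get
$$t^4+2(\kappa+1)L^2t^2\ge\left(\tfrac\pi2(\kappa-1)kL\right)^2.$$
Thus $t^2+(\kappa+1)L^2\ge\frac\pi2(\kappa-1)kL$, which implies the lower bound. □

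Hessian matrices may be singular or nearly so. The same lemma then gives an exact bound in closed form, which interpolates between the rates $t^{-2}$ and $t^{-1}$ known for semidefinite and indefinite systems [15].

**Proposition 3.4 [No Spectral Gap]** *Let $A$ be symmetric, possibly singular, with at most $k$ negative eigenvalues and none above $\beta>0$. Let $b=Ax^*$. Then for $t>k$*
$$r_t(A,b)\le\frac{\beta\,\|x^*\|}{t+1}\,\tan\frac{(2k+1)\pi}{4(t+1)},$$
*and equality holds for some such $A$ and $x^*\ne0$.*

**Proof:** Take $\Omega=(-\infty,\beta]\setminus\{0\}$ and $w(x)=|x|$. Set
$$\theta_0=\frac{(2k+1)\pi}{2(t+1)},\qquad x=\beta\,\frac{\cos\theta_0-\cos\theta}{1+\cos\theta_0},\qquad0\le\theta\le\pi.$$
Then $\cos((t+1)\theta)$ is a polynomial of degree $t+1$ in $x$ which vanishes at $x=0$. Write it as $\pm xP(x)$ with $P(0)>0$. Differentiation gives $P(0)=(t+1)/(\beta\tan(\theta_0/2))$.

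Of the extrema $\theta=j\pi/(t+1)$, exactly $k+1$ have $x<0$ and $t+1-k$ have $x>0$. At these points $wP$ equals $1,-1,\dots$, moving away from the origin. Lemmas 3.1 and 2.1 *a)*, applied to the nonzero eigenvalues, give the bound. For equality, take as nodes all extrema except the leftmost, and use Lemma 2.1 *b)*. □

## 4 Our class of preconditioners

In Theorem 3.2 we may replace $k$ by a quantity that the solver observes. Let $\nu_t(A,b)$ be the index of the form
$$z^TA^2(A-I)z,\qquad z\in\mathcal K_{t-1}(A,b).$$
It is nondecreasing in $t$.

**Theorem 4.1 [Detected Curvature]** *If $A\in\mathcal S_k$ for some $k$, then*
$$r_t(A,b)\le\rho\big(t,\ \nu_t(A,b)+3\big)\,\|b\|.$$

**Proof:** We use a principal representation in the sense of [12]. Let $\|b\|=1$. The spectral measure of $(A,b)$ has at most $n$ atoms, all in $E=[-\gamma,-1]\cup[1,\kappa]$ for some $\gamma>1$.

Consider the measures on $E$ with at most $n$ atoms and the same moments of orders $0,\dots,2t$. By compactness, one of them, $\mu$, minimizes the moment of order $2t+1$. Equality of moments has two consequences:

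- $r_t(A,b)^2=\min_{p\in\mathcal P_t}\int p^2d\mu$;
- $\nu_t(A,b)$ is the index of $\int x^2(x-1)f^2d\mu$ on polynomials $f$ of degree at most $t-2$.

Let $\mu$ have $i$ atoms in the interior of $E$ and $e$ atoms at its endpoints. Regard the moments of orders $0,\dots,2t+1$ as functions of all the weights and of the interior positions. The derivative of this map is not surjective, since otherwise we could lower the last moment and keep the others. So a nonzero polynomial of degree at most $2t+1$ vanishes at all atoms, and doubly at the interior ones. Hence $2i+e\le2t+1$. Since $E$ has only three endpoints other than $1$, at most $t+2$ atoms differ from $1$.

Let $j$ be the number of negative atoms. The diagonal matrix of the atoms lies in $\mathcal S_j$, so $r_t(A,b)\le\rho(t,j)$. It remains to show $j\le\nu_t(A,b)+3$, and we may assume $j\ge4$.

Let $f_0$ be the monic polynomial whose zeros are the atoms in $(1,\kappa]$. Its degree is at most $t+2-j$. For every nonzero $u$ of degree at most $j-4$, the polynomial $f=f_0u$ has degree at most $t-2$ and satisfies $\int x^2(x-1)f^2d\mu<0$. Thus $\nu_t(A,b)\ge j-3$. □

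The directions counted by $\nu_t$ need not be close to eigenvectors. They can still be removed without narrowing the spectral gap.

**Lemma 4.2 [Reduction of Inertia]** *Let $A\in\mathcal S_k$, and let $A-I$ be negative definite on a subspace $\mathcal Y$ of dimension $\nu$. Then $\mathcal W=(A-I)\mathcal Y$ has dimension $\nu$, and the compression $S$ of $A$ to $\mathcal W^\perp$ belongs to $\mathcal S_{k-\nu}$. Moreover $\|S\|\le\|A\|$.*

**Proof:** Let $k_0\le k$ be the index of $A$, which is also the index of $A-I$. The form $A-I$ is nondegenerate on $\mathcal Y$, and $\mathcal W^\perp$ is the orthogonal complement of $\mathcal Y$ for this form. Hence $\mathbb R^n=\mathcal Y\oplus\mathcal W^\perp$. By Sylvester's law, exactly $k_0-\nu$ eigenvalues of $S$ are less than $1$. By Cauchy interlacing, at least $k_0-\nu$ are at most $-1$, and none exceeds $\kappa$. A compression does not increase the norm. □

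Given matrices $Z,W$ with $AZ=W$ and $W^TW=I$, put $\Pi=I-WW^T$ and define the preconditioner
$$M=ZW^T+(I-ZW^TA)\Pi. \tag{4.1}$$
It agrees with $A^{-1}$ on the range of $W$, and $AM=WW^T+\Pi A\Pi$ is symmetric. Only the block $\Pi A\Pi$ requires iteration. Table 4.1 gives the method.

> Start with $Z$ and $W$ empty. For $i=1,\dots,m$:
>
> 1. Let $S$ be the compression of $A$ to the range of $\Pi$, and let $\hat b=\Pi b_i$.
> 2. Apply MINRES to $Sy=\hat b$, from zero. Stop at the first step $t_i$ with $\|\hat b-Sy\|\le\varepsilon\|b_i\|$.
> 3. Return $x_i=y+ZW^T(b_i-Ay)$.
> 4. Take a subspace of $\mathcal K_{t_i-1}(S,\hat b)$ of largest dimension $k_i$ on which $S^2(S-I)$ is negative definite. Choose a basis $Y$ of it such that $SG$ has orthonormal columns, where $G=(S-I)Y$.
> 5. Append $G-ZW^TAG$ to $Z$. Then append $SG$ to $W$.

Table 4.1: The preconditioned method for the sequence (1.1).

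**Theorem 4.3 [Sequences]** *Let $A\in\mathcal S_k$, and let the $b_i$ be arbitrary, possibly depending on earlier solutions. The method in Table 4.1 has the following properties.*

*a) Each $x_i$ satisfies $\|b_i-Ax_i\|\le\varepsilon\|b_i\|$.*

*b) We have $k_1+\dots+k_m\le k$, and after system $i$ the matrix $AM$ belongs to $\mathcal S_{k-k_1-\dots-k_i}$.*

*c) System $i$, including the update, takes $t_i\le N(k_i+3)$ products with $A$. The total is at most*
$$\sqrt{\tfrac\pi2(\kappa+1)(k+3m)\,mL}+\sqrt{2\kappa}\,mL+k+4m. \tag{4.2}$$

*d) If $A\in\mathcal S_k^\circ$, then also $t_i\le\kappa L+2$.*

**Proof:** We argue by induction on $i$. Apply Lemma 4.2 to $S$ and the range of $SY$. It shows that $SG=(S-I)SY$ has full column rank, so step 4 is well defined. It also shows that the next compression lies in $\mathcal S_{k-k_1-\dots-k_i}$ and has norm at most $\|A\|$. The new columns of $W$ lie in the range of $\Pi$, and
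$$A(G-ZW^TAG)=\Pi AG=SG.$$
So the relations $W^TW=I$ and $AZ=W$ are preserved. This proves *b)* and *d)*.

Item *a)* follows from $b_i-Ax_i=\Pi(b_i-Ay)=\hat b-Sy$.

For *c)*, MINRES multiplies $A$ by a basis of $\mathcal K_{t_i}(S,\hat b)$. This space contains $y$ and the columns of $G$, so steps 3–5 need no further products. If $t_i\ge1$, Theorem 4.1 gives
$$\varepsilon\|b_i\|<r_{t_i-1}(S,\hat b)\le\rho(t_i-1,k_i+3)\,\|b_i\|,$$
because $\nu_{t_i-1}(S,\hat b)\le k_i$ and $\|\hat b\|\le\|b_i\|$. Hence $t_i\le N(k_i+3)$. Summing (3.2) and using the Cauchy–Schwarz inequality gives (4.2). □

The bound (4.2) is $O(k+\sqrt{\kappa mL(k+mL)})$, which depends on $m$ and $L$ only through their product. This allows small changes of the matrix.

**Corollary 4.4 [Changing Matrices]** *Let $A_1\in\mathcal S_k$ and $\|I-A_iA_1^{-1}\|\le1/2$ for all $i$. Suppose that products with $A_1$ remain available. Then $m$ successive systems $A_ix=b_i$ can be solved to relative residual $\varepsilon$ with $O(k+\sqrt{\kappa mL(k+mL)})$ products.*

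**Proof:** Use iterative refinement. Given the current residual $r$, compute $z$ with $\|r-A_1z\|\le\|r\|/6$. Then
$$\|r-A_iz\|\le\tfrac16\|r\|+\tfrac12\|A_1z\|\le\tfrac34\|r\|.$$
In total this needs $O(mL)$ solves with $A_1$ at tolerance $1/6$, and one further product for each. Apply Theorem 4.3 to this longer sequence. □

### 4.1 Computational cost

Between two systems the method keeps $Z$ and $W$, that is, at most $2k$ vectors. During a solve it also keeps the Lanczos vectors of that solve and their products with $A$. Each iteration takes one product and $O(n(k+1))$ further operations. Step 4 requires an eigendecomposition of a symmetric matrix of order less than $t_i$, formed from the Lanczos coefficients. The values of $k$, $m$ and $\kappa$ are never used.

## 5 Relation between our preconditioners and AINV$\mathcal K$

The preconditioners of [7] use the Lanczos matrix $T_t$, which is the compression of $A$ to $\mathcal K_t(A,b)$. They compute its block $LDL^T$ factorization and replace the pivots by their absolute values. The discarded signs already bound the convergence.

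**Proposition 5.1** *Let $A\in\mathcal S_k$ for some $k$, and let $T_t$ have $j$ negative eigenvalues. Then $r_t(A,b)\le\rho(t,j+3)\|b\|$.*

**Proof:** Let $z\in\mathcal K_{t-1}(A,b)$ and $u=(A-I)z\in\mathcal K_t(A,b)$. The matrix $A(A-I)$ is positive semidefinite, so
$$u^TAu=z^TA^2(A-I)z-z^TA(A-I)z\le z^TA^2(A-I)z.$$
Hence $\nu_t(A,b)\le j$, and Theorem 4.1 applies. □

Like AINV$\mathcal K$ and the limited memory preconditioners of [9], the matrix (4.1) sends selected eigenvalues to a fixed point, using only by-product information. It differs from AINV$\mathcal K$ in three ways. It selects directions by the sign of a quadratic form, it is updated after every system, and it need not be symmetric. The first two features make the number of negative eigenvalues decrease whenever a solve is slow.

## 6 Lower bounds on the number of products

An *algorithm with budget $q$* makes at most $q$ adaptively chosen products with $A$ in any run. It may use randomness and any other measurable computation, and it knows $n,k,\kappa,m,\varepsilon$. It receives $b_{i+1}$ after returning $x_i$. It *solves* a class of problems if, on each of them, all $m$ relative residuals are at most $\varepsilon$ with probability at least $1/2$.

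**Theorem 6.1 [Complexity]** *There is an absolute constant $C_0$ with the following property. Let $n,\kappa,1/\varepsilon\ge C_0$, $k\ge0$ and $m\ge1$. Consider (1.1) for matrices of order $n$ in $\mathcal S_k^\circ$, with right-hand sides that may depend on earlier solutions. The least budget that solves this class is, up to absolute constant factors,*
$$\min\big\{n,\ \kappa mL,\ \sqrt{\kappa mL(k+mL)}\big\}.$$

**Proof:** See the Appendix. □

### 6.1 On the sharpness of the bound (4.2)

In high dimension we obtain the constant as well, with right-hand sides that are fixed in advance and revealed one at a time.

**Theorem 6.2 [Sharp Constant]** *Let $\kappa>1$, and let $k_1,\dots,k_m$ be nonnegative integers with sum at most $k$. For all sufficiently large $n$, every algorithm solving (1.1) for matrices of order $n$ in $\mathcal S_k$ has budget at least*
$$\sum_{i=1}^m\big(N(k_i)-1\big).$$
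*The same holds for $\mathcal S_k^\circ$ if $2k_i<N(k_i)$ for all $i$.*

**Proof:** See the Appendix. □

For $m=1$ and large $n$, MINRES is therefore optimal on $\mathcal S_k$ to within one product. For general $m$, take $k_i=\lfloor k/m\rfloor$ and compare (3.2) with (4.2). When $k/(mL)\to\infty$ and $k/(\kappa mL)\to0$, both the lower bound and (4.2) equal
$$(1+o(1))\sqrt{\tfrac\pi2\,\kappa kmL}.$$
In this range, the worst-case cost of $m$ independent MINRES runs is larger by a factor asymptotic to $\sqrt m$.

## 7 Conclusions

We have found the exact worst-case convergence of MINRES in terms of the number of negative eigenvalues. We have also shown that preconditioners built only from Krylov by-products attain the optimal number of products for sequences, in the sense of Theorems 6.1 and 6.2.

The results assume exact arithmetic, and we report no numerical experiments. The preconditioners need a lower bound on the moduli of the eigenvalues. Changes of the matrix beyond those of Corollary 4.4 are not covered. The dimension needed by our proof of Theorem 6.2 grows at least exponentially with the budget, whereas Theorem 6.1 has no such restriction.

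## A Appendix

Below, $c$ and $C$ denote positive absolute constants whose values may change. The first lemma uses the fact that the unexplored part of a Haar matrix remains Haar distributed. This principle is used in [6], and for Wishart matrices in [3].

**Lemma A.1** *There is an absolute constant $c_0\in(0,1/16]$ with the following property. Let $U$ be a Haar unitary matrix of order $d$. Let a deterministic adaptive procedure make at most $d/2$ products with $U$ or $U^*$. Then there is a matrix $F$, determined by the answers, such that $F(I-U)v=0$ for every vector $v$ that was multiplied by $U$. Moreover, for every fixed unit vector $u$,*
$$\mathbb E\,\|Fu\|^{2\lambda}\le e^{C\lambda^2},\qquad1\le|\lambda|\le c_0d. \tag{A.1}$$

**Proof:** Let $V$ be the span of the vectors multiplied by $U$ so far and of the results of the products with $U^*$. Thus $U$ is known on $V$. By invariance of Haar measure and induction, conditionally on the answers, $U$ maps $V^\perp$ onto $(UV)^\perp$ by a Haar isometry.

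Starting from $F=I$, we maintain a map $F:\mathbb C^d\to V^\perp$ with three properties:

- $F(I-U)V=0$;
- $F$ is the identity on $V^\perp$;
- $F$ maps $(UV)^\perp$ isometrically onto $V^\perp$.

After known components are removed, each informative product adds a unit vector $v\perp V$ to $V$. Put $h=FUv$. For a product with $U$, the vector $v$ is determined by the past and $h$ is uniform on the unit sphere of $V^\perp$. For a product with $U^*$, these roles are exchanged.

Replace $F$ by $\Theta F$, where
$$\Theta w=w-\frac{v^*w}{1-v^*h}(v-h),\qquad w\in V^\perp.$$
This is the projection onto $v^\perp$ along $v-h=F(I-U)v$, so the first two properties persist. Expanding the square gives
$$\|\Theta w\|^2=\|w\|^2+2\operatorname{Re}\frac{(v^*w)(w^*h)}{1-v^*h}. \tag{A.2}$$
Hence $\Theta$ is isometric on $h^\perp$, and the third property persists too.

Let $w$ be a unit vector determined by the past, and let $\xi=\log\|\Theta w\|^2$. We bound the conditional moments of $e^\xi$. Formula (A.2) is symmetric in $v$ and $h$, so we may assume that $h$ is the random vector. Averaging (A.2) over the phase of $h$ gives $\mathbb E e^\xi=1$.

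Write $h=zv+h'$ and $w=\alpha v+\beta e$, where $h',e\perp v$ and $\|e\|=1$. Then
$$\Theta w=\beta e+\frac{\alpha h'}{1-z},\qquad\frac{1-|z|}{1+|z|}\le\frac{\|h'\|^2}{|1-z|^2}\le\frac{1+|z|}{1-|z|}.$$
With $\eta=|e^*h'|/\|h'\|$, it follows that
$$(1-\eta)\frac{1-|z|}{1+|z|}\le e^\xi\le(1+\eta)\frac{1+|z|}{1-|z|}.$$
Let $d'=\dim V^\perp\ge d/2$. For $0\le x\le1$, the variables $|z|^2$ and $\eta^2$ exceed $x$ with probabilities $(1-x)^{d'-1}$ and $(1-x)^{d'-2}$. Taking $x=\tanh^2s$ gives $\Pr(|\xi|>4s)\le2(\cosh s)^{-2(d'-2)}$. Since (A.1) concerns only $d\ge1/c_0$, we obtain
$$\Pr(|\xi|>x)\le2e^{-cd\min(x,x^2)},\qquad x\ge0.$$

For $|\lambda|\le cd/2$ we have $|\lambda|x\le\frac{cd}2\min(x,x^2)+\frac{\lambda^2}{2cd}$. Integrating the tail bound therefore yields
$$\mathbb E\,|e^{\lambda\xi}-1-\lambda\xi|\le\tfrac12\lambda^2\,\mathbb E\,\xi^2e^{|\lambda\xi|}\le\frac{C\lambda^2}{d}\,e^{C\lambda^2/d}.$$
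The case $\lambda=1$ gives $|\mathbb E\xi|\le C/d$. Hence $\mathbb Ee^{\lambda\xi}\le e^{C\lambda^2/d}$ for $1\le|\lambda|\le c_0d$, if $c_0$ is small enough. Apply this with $w=Fu/\|Fu\|$ at each of the at most $d/2$ steps to get (A.1). □

The second lemma estimates the probability of a spectral gap. Integrals over the unit circle use normalized arc length.

**Lemma A.2** *Let $1\le\ell\le d/8$. Let $\Sigma$ be a finite union of arcs, of normalized length at most $\ell/d$. Let $\mathcal G$ be the event that none of the eigenvalues $z_1,\dots,z_d$ of a Haar unitary matrix lies in $\Sigma$. Then $\Pr(\mathcal G)\ge e^{-70\ell^2}$, and for every bounded measurable $\psi\ge0$,*
$$\mathbb E\Big[\sum_j\psi(z_j)\,\Big|\,\mathcal G\Big]\le2\ell\sup\psi+2d\int\psi. \tag{A.3}$$

**Proof:** Let $E$ be the complement of $\Sigma$, and let $f$ be a complex polynomial of degree less than $d$. We first show that
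$$\int_E|f|^2\ge e^{-34\ell}\int|f|^2, \tag{A.4}$$
by the harmonic measure argument for the Logvinenko–Sereda theorem [11].

Let $|z|=r=1-4\ell/d$. The Poisson measure $P_z$ has density at most $2/(1-r)$, so $P_z(E)\ge1/2$. Subharmonicity of $\log|f|$, and Jensen's inequality on $E$ and on $\Sigma$, give
$$|f(z)|^2\le2\Big(\int_E|f|^2dP_z\Big)^{1/2}\Big(\int|f|^2dP_z\Big)^{1/2}.$$
Average over $|z|=r$. The left side becomes at least $r^{2d}\int|f|^2$. By the Cauchy–Schwarz inequality, $\int_E|f|^2\ge\frac14r^{4d}\int|f|^2$, which implies (A.4).

Now choose an orthonormal basis $f_1,\dots,f_d$ of these polynomials which diagonalizes the form $\int_\Sigma|f|^2$. Its eigenvalues $\lambda_j$ have sum at most $\ell$, so at most $2\ell$ of them exceed $1/2$.

By Weyl's formula, the joint density of the $z_i$ is $|\det(f_j(z_i))|^2/d!$. Integrating it gives $\Pr(\mathcal G)=\prod_j(1-\lambda_j)$. It also shows that, conditionally on $\mathcal G$, the eigenvalues have intensity $\sum_j|f_j|^2/(1-\lambda_j)$ on $E$.

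If $\lambda_j>1/2$, then $1-\lambda_j\ge e^{-34\ell}$ by (A.4), and the $j$-th term contributes at most $\sup\psi$ to (A.3). If $\lambda_j\le1/2$, then $1-\lambda_j\ge e^{-2\lambda_j}$, and the term contributes at most $2\int\psi|f_j|^2$. Since $\sum_j|f_j|^2=d$ on the circle, both claims follow. □

**Proof of Theorem 6.1.**

*Upper bound.* With $n$ products we can read $A$. Theorem 4.3 *d)* gives $O(\kappa mL)$. If $k\le\kappa mL$, then (4.2) is $O(\sqrt{\kappa mL(k+mL)})$. Otherwise $\kappa mL$ is the smaller of these two terms.

*Reduction to one system.* Choose $b_{i+1}=b_i-Ax_i$. Then $\sum_ix_i$ solves $Ax=b_1$ to relative residual $\bar\varepsilon=\varepsilon^m$. It suffices to bound the budget $q$ for this single system.

*The random problem.* Put $\Phi(\ell)=\min\{\kappa\ell,\sqrt{\kappa\ell(k+\ell)}\}$. Let $\ell,d$ be integers with
$$1\le\ell\le c_0d,\qquad d\le\min\{n/2,\ \Phi(\ell)/64\}. \tag{A.5}$$
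Set $\delta=\ell/d$ and $s=\lfloor d/4\rfloor$. Set $\phi=0$ if $k<32\ell$, and $\phi=\min\{1,k/(16d)\}$ otherwise.

Let $Q$ be Haar unitary of order $d$. Then $U=e^{-\mathrm i\phi}Q$ is also Haar. Define
$$A=\frac\kappa4(2\cos\phi\,I-Q-Q^*)=\frac\kappa4(I-U)(e^{\mathrm i\phi}I-Q^*),\qquad b=\sum_{j=0}^{s-1}U^je_1. \tag{A.6}$$
Identifying $\mathbb C^d$ with $\mathbb R^{2d}$ makes $A$ real symmetric and doubles the multiplicities. We reach order $n$ by padding $A$ with an identity block and $b$ with zeros.

An eigenvalue $e^{\mathrm i\theta}$ of $Q$ gives the eigenvalue $\frac\kappa2(\cos\phi-\cos\theta)$ of $A$, so $\|A\|\le\kappa$. Let $\mathcal G$ be the event that no angle $\theta$ is within $\delta$ of $\pm\phi$. Lemma A.2 applies to this event.

On $\mathcal G$, the inequality $\sin x\ge x/4$ on $[0,3\pi/4]$ gives, for $\theta\in[-\pi,\pi]$,
$$\frac\kappa2|\cos\phi-\cos\theta|=\kappa\left|\sin\frac{|\theta|-\phi}2\right|\sin\frac{|\theta|+\phi}2\ge\frac{\kappa\,\delta\max(\phi,\delta)}{64}\ge1.$$
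The last step follows from (A.5) and $\max(\phi,\delta)\ge\min\{1,(k+\ell)/(33d)\}$.

By (A.3), the conditional mean number of angles in $(-\phi,\phi)$ is at most $2\ell+d\phi$. Given the eigenvalues, the spectral weights of $e_1$ have mean $1/d$. So (A.3), with $\psi(z)=|\sum_{j<s}(e^{-\mathrm i\phi}z)^j|^2$, gives
$$\mathbb E[\,\|b\|^2\mid\mathcal G\,]\le(2\ell s^2+2ds)/d\le4\ell s.$$
By Markov's inequality, with conditional probability at least $1/2$ neither quantity exceeds four times its bound. The real matrix then has at most $16\ell+8d\phi$ negative eigenvalues. This is at most $k$ if $k\ge32\ell$, and there are no negative eigenvalues if $\phi=0$. Thus
$$\Pr\big(A\in\mathcal S_k^\circ,\ \|b\|^2\le16\ell s\big)\ge\tfrac12e^{-70\ell^2}. \tag{A.7}$$

*Small residuals are unlikely.* Suppose $q\le d/8-1$, and fix the random seed of the algorithm. Consider the following procedure. It computes $b$ and runs the algorithm to obtain $x$. It then computes $y=\frac\kappa4(e^{\mathrm i\phi}I-Q^*)x$ and multiplies $y$ by $U$.

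This takes at most $s+2q+2\le d/2$ products with $U$ or $U^*$. Let $F$ be given by Lemma A.1. By (A.6),
$$FAx=F(I-U)y=0,\qquad Fb=sFe_1.$$
Hence $s\|Fe_1\|\le\|F\|_F\,\|b-Ax\|$. If the event in (A.7) occurs and the algorithm succeeds, then, since $s\ge d/8$,
$$\Xi:=\frac{\|F\|_F^2}{d\,\|Fe_1\|^2}\ge\frac1{128\,\ell\,\bar\varepsilon^2}.$$

The quantity $\|F\|_F^2/d$ is the average of the $\|Fe_j\|^2$. So (A.1) with $\lambda=\pm\ell$, together with the Jensen and Cauchy–Schwarz inequalities, gives $\mathbb E\,\Xi^{\ell/2}\le e^{C\ell^2}$. Averaging over the seed and using Markov's inequality,
$$\tfrac14e^{-70\ell^2}\le e^{C\ell^2}(128\,\ell\,\bar\varepsilon^2)^{\ell/2}.$$
Therefore $\log(1/\bar\varepsilon)\le C_1\ell$ for an absolute constant $C_1$.

*Choice of the parameters.* Take
$$\ell=\min\left\{\left\lfloor\frac{\log(1/\bar\varepsilon)}{2C_1}\right\rfloor,\left\lfloor\frac{c_0n}4\right\rfloor\right\},\qquad d=\left\lfloor\min\left\{\frac n2,\frac{\Phi(\ell)}{64}\right\}\right\rfloor.$$
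Since $\Phi(\ell)\ge\sqrt\kappa\,\ell$, condition (A.5) holds if $C_0$ is large enough. The inequality $\log(1/\bar\varepsilon)\le C_1\ell$ fails, so $q>d/8-1\ge d/16$.

If $\ell$ equals the first term of its minimum, then $\ell\ge c\,mL$, and so $d\ge c\min\{n,\Phi(mL)\}$. Otherwise $d\ge\ell/c_0\ge cn$. In both cases the lower bound follows. □

**Proof of Theorem 6.2.**

We hide tridiagonal matrices, in the spirit of [15], under weak Gaussian noise. The information leaked by the products is bounded by an argument modeled on [20].

*The random problem.* Let $t_i=N(k_i)-1$, so that $\rho(t_i,k_i)>\varepsilon$. By Lemma 2.1 *a)*, with $w=1$, there is a set of $t_i+1$ nodes in $(-\infty,-1]\cup[1,\kappa]$, at most $k_i$ of them negative, with $1/\Gamma>\varepsilon$. If $2k_i\le t_i$, Theorem 3.2 allows us to take them in $[-\kappa,\kappa]$. By continuity we may move them into the interior of the allowed set.

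Apply the Lanczos process to the pair in Lemma 2.1 *b)*. We obtain tridiagonal matrices $J_i$ of order $t_i+1$, and a number $\varepsilon'>\varepsilon$, such that
$$\|e_1-J_iz\|\ge\varepsilon'\quad\text{whenever the last entry of }z\text{ is zero}. \tag{A.8}$$

Let $U_i\in\mathbb R^{n\times(t_i+1)}$, with all columns independent and uniform on the unit sphere. Let $G$ be an independent matrix from the Gaussian orthogonal ensemble, with off-diagonal variance $1/n$. With $\alpha=(1+\kappa)/2$ and $H_i=J_i-\alpha I$, put
$$A=\alpha I+\sigma G+\sum_iU_iH_iU_i^T,\qquad b_i=U_ie_1.$$
As $n\to\infty$, with probability tending to one, $\|G\|\le3$ and the Gram matrix of all the columns is $I+o(1)$. Fix $\sigma>0$ so small that $6\sigma<\varepsilon'-\varepsilon$ and that $A$ then lies in the required class.

Suppose the budget is $q<\sum_it_i$. Then in every run some system $i$ receives fewer than $t_i$ products. It suffices to show, for each fixed $i$ with $t_i\ge1$, that solving system $i$ with fewer than $t_i$ products has probability $o(1)$, uniformly over algorithms.

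*The last column stays hidden.* Condition on the random seed and on all $U_j$ with $j\ne i$, and drop the index $i$. Products with $A$ are then equivalent to products with $\sigma G+UHU^T$. By padding or stopping the algorithm, assume that it makes exactly $q$ products before receiving $b$, and exactly $t-1$ afterwards. Assume also that the queries $v_1,\dots,v_{q+t-1}$ are orthonormal. Let $v_{q+t}$ be a unit vector parallel to the output $x$.

Let $\Pi_s$ project orthogonally to $v_1,\dots,v_{s-1}$. By symmetry, the new information in the $s$-th answer is $y_s=\Pi_s(\sigma G+UHU^T)v_s$. By orthogonal invariance and induction, given $U$ and the past, $\Pi_sG\Pi_s$ is again a Gaussian orthogonal matrix ensemble on the range of $\Pi_s$. So $y_s$ is Gaussian, with mean $\Pi_sUHU^Tv_s$ and covariance $\sigma^2(\Pi_s+v_sv_s^T)/n$. Call the resulting law $\mathbb P$.

Let $D_s$ project onto the first $\max\{0,s-q\}$ coordinates of $\mathbb R^{t+1}$. Define a second law $\mathbb Q$ by changing the mean of $y_s$ to $\Pi_sUHD_sU^Tv_s$. Since $H$ is tridiagonal, under $\mathbb Q$ the vector $v_s$ is independent of the columns of $U$ not selected by $D_s$.

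The even moments of a coordinate on the sphere of radius $\sqrt n$ are at most the Gaussian ones. Hence
$$X_s:=n\|(I-D_s)U^Tv_s\|^2\qquad\text{satisfies}\qquad\mathbb E_{\mathbb Q}\,e^{X_s/4}\le2^{(t+1)/2}.$$
Let $K_s$ be the relative entropy of $\mathbb P$ with respect to $\mathbb Q$ for $(U,y_1,\dots,y_s)$, so $K_0=0$. The Donsker–Varadhan inequality gives
$$\mathbb E_{\mathbb P}X_s\le4K_{s-1}+2(t+1).$$
The chain rule and $\|U\|^2\le t+1$ give
$$K_s\le K_{s-1}+\frac{(t+1)\|H\|^2}{2\sigma^2}\,\mathbb E_{\mathbb P}X_s.$$
By induction, $\mathbb E_{\mathbb P}X_{q+t}$ is bounded independently of $n$ and of the algorithm. So, with probability tending to one, the last entry of $z=U^Tx$ is $o(1)\|x\|$.

*Conclusion.* If $A$ is in the class and $\|b-Ax\|\le\varepsilon$, then $\|x\|\le\|Ax\|\le2$. Outside an event of probability $o(1)$, we then have
$$\|U^T(b-Ax)-(e_1-Jz)\|\le6\sigma+o(1).$$
By (A.8), $\|b-Ax\|\ge\varepsilon'-6\sigma-o(1)$. For large $n$ this exceeds $\varepsilon$, a contradiction. □
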